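\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cr}{\overline{C}_r}
\newcommand{\Cg}{\overline{C}_g}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Sum-Capacity of the Equal-Power Y-Channel:\\
A Vanishing Gap without Adaptation and One Bit with It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian Y-channel, every user sends a private message to every other user through a relay. We study the real, reciprocal, full-duplex model in which all nodes have the same power. Its sum-capacity has been known up to a constant gap. For restricted (non-adaptive) encoders and any fixed number $K\ge3$ of users, we determine it up to a gap that vanishes as the second largest signal-to-noise ratio $s_2$ grows, uniformly in the other gains. For three users this gap is at most $\min\{1/2,4/\sqrt{s_2}\}$ bits, and it is zero at every power if the gains are equal. For three users with general (adaptive) encoders, we determine the sum-capacity within 1 bit and within a factor of 2; the best published additive gap was 2 bits. We also show that the two sum-capacities differ. With three equal gains, adaptation is strictly better at every power. With two equal gains and one much stronger user, it gains at least $0.12$ bit at high power.
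\end{abstract}

\section{Introduction}
In a multi-way network every terminal both sends and receives information. The first model of this kind was Shannon's two-way channel \cite{Shannon}. When the two terminals are connected only through a relay, lattice codes allow the relay to decode the sum of their messages. This comes within half a bit per user of the Gaussian capacity region, and the loss disappears at high power \cite{Wilson,Nam}.

With more users, the problem depends on the message demands. The case where each user multicasts a single message was studied in \cite{Gunduz}, and its equal-gain version was solved in \cite{Ong}. The case of a private message for each ordered pair of users is the Y-channel, introduced for multiple antennas in \cite{Lee}.

Chaaban, Sezgin and Avestimehr \cite{CSA11} approximated the sum-capacity of the single-antenna Y-channel with equal powers. They treated general encoders, which may use past received symbols, and restricted encoders, which may not. Their journal paper \cite{CSA13} reduced the additive gaps, and gave a gap of $2\log(K-1)$ bits for $K$ users. The three-user capacity region is known within $7/6$ bit per message \cite{CS}. None of these gaps vanishes at high power.

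In this paper we remove the high-power gap for restricted encoders. Suppose that all nodes have the same power, and let $s_1\ge\dots\ge s_K$ be the signal-to-noise ratios (SNRs) of the users. We prove that the restricted sum-capacity is
\begin{equation}\label{eq:main}
\tfrac12\log(1+s_2)+\tfrac12\log\bigl(1+\min\{s_1,s_2+\dots+s_K\}\bigr)-o(1)
\end{equation}
as $s_2\to\infty$ with $K$ fixed. For three users we also improve the guarantees at every finite power, for both kinds of encoders, as shown in Table~\ref{tab}. Finally, we give two adaptive three-user schemes that beat the restricted sum-capacity by a non-vanishing amount. Thus \eqref{eq:main} does not extend to general encoders.

\begin{table}[ht]
\centering
\caption{Sum-capacity gaps for three users and equal powers. Additive gaps are in bits.}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & \cite{CSA11} & \cite{CSA13} & This paper\\
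\midrule
General, additive & $5/2$ & $2$ & $1$\\
General, multiplicative & $3$ & $4$ & $2$\\
Restricted, additive & $2$ & $1$ & $\min\{1/2,\,4/\sqrt{s_2}\}$\\
Restricted with equal gains, additive & $1$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Our converse combines the genie argument of \cite{CSA11} with the degradedness of the downlink, which is a familiar tool for broadcasting with side information \cite{Asadi}. Our main scheme uses pairwise lattice exchanges in time slots, as in \cite{Ong,CSA11,CSA13}. It pairs each user with the strongest one and superposes the pairs in the downlink. This traffic pattern is imposed by the model in the cellular two-way relay channel, whose multi-antenna version was studied at high power in \cite{Fang}. Here it turns out to be asymptotically optimal among all traffic patterns.

Section~\ref{sec:model} defines the channel. Sections~\ref{sec:upper} and~\ref{sec:lower} give upper and lower bounds, and Section~\ref{sec:gap} compares them. Section~\ref{sec:adapt} treats adaptation, and Section~\ref{sec:summary} concludes. Logarithms are binary unless written $\ln$, and $C(x)=\frac12\log(1+x)$.

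\section{System Model}\label{sec:model}
There are $K\ge3$ users and one relay, all full-duplex. For $j\ne k$, user $j$ has a message $m_{jk}$ of rate $R_{jk}$ for user $k$. The messages are independent and uniform, and $\m$ denotes their collection. At time $i$, the relay and user $k$ receive
\begin{equation}
Y_{ri}=\sum_{j=1}^K h_jX_{ji}+Z_{ri},\qquad Y_{ki}=h_kX_{ri}+Z_{ki}.
\end{equation}
The gains are real and nonzero, and all noise samples are independent $\mathcal N(0,1)$. Every node, including the relay, satisfies $\frac1n\sum_{i=1}^n\E X_i^2\le P$.

The relay input $X_{ri}$ is a function of $Y_r^{i-1}$. With \emph{general} encoders, $X_{ki}$ is a function of the messages of user $k$ and of $Y_k^{i-1}$. With \emph{restricted} encoders, it is a function of those messages alone. The decoder $g_k$ estimates the messages intended for user $k$ from $Y_k^n$ and that user's own messages. The sum-capacity is the supremum of $\sum_{j\ne k}R_{jk}$ over sequences of codes with vanishing error probability. We write $C_g$ in the general case and $C_r$ in the restricted case, so $C_r\le C_g$.

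Put $s_k=h_k^2P$, label the users so that $s_1\ge\dots\ge s_K$, and define
\begin{equation}
D=\min\{s_1,\ s_2+\dots+s_K\}.
\end{equation}
Note that $s_2\le D\le(K-1)s_2$.

\section{Upper Bounds}\label{sec:upper}
\subsection{The General Y-Channel}
For $K=3$ we use two known bounds, \cite[Theorem~2 and Corollary~2]{CSA13}:
\begin{align}
C_g&\le\Cg\triangleq C(s_2+s_3)+C\bigl(\min\{s_1+s_3,(\sqrt{s_2}+\sqrt{s_3})^2\}\bigr),\label{eq:genie}\\
C_g&\le\overline C_{cs}\triangleq C(D)+C(s_2)+C(s_3).\label{eq:cs}
\end{align}

\subsection{The Restricted Y-Channel}
Split the messages into $\m^+=(m_{jk})_{j<k}$ and $\m^-=(m_{jk})_{j>k}$, with total rates $R^+$ and $R^-$.

\begin{lemma}\label{lem:down}
Rates achievable with restricted encoders satisfy $R^+\le C(s_2)$ and $R^-\le C(s_1)$.
\end{lemma}
\begin{proof}
With restricted encoders, $X_r^n$ is a function of $(\m,Z_r^n)$. Hence $(\m,X_r^n)$ is independent of the downlink noises. For $k\ge j$, an observer of $Y_j^n$ can form
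\[
\widetilde Y_k^n=\frac{h_k}{h_j}Y_j^n+\sqrt{1-h_k^2/h_j^2}\;N_k^n
\]
with fresh standard Gaussian noise $N_k^n$. Then $(\m,\widetilde Y_k^n)$ has the same law as $(\m,Y_k^n)$.

Give an observer $(Y_2^n,\m^-)$, and let it run $g_K,g_{K-1},\dots,g_2$ on these simulated outputs. The decoder $g_k$ needs the messages $m_{kl}$. Those with $l<k$ belong to $\m^-$, and those with $l>k$ have already been estimated by $g_l$. The first decoder to fail has correct side information. Thus the observer recovers $\m^+$ with at most $K$ times the error probability of the code. By Fano's inequality,
\[
nR^+\le I(\m^+;Y_2^n|\m^-)+o(n)\le I(X_r^n;Y_2^n)+o(n)\le nC(s_2)+o(n).
\]
In the same way, an observer of $(Y_1^n,\m^+)$ recovers $\m^-$ by running $g_1,\dots,g_{K-1}$. This gives the second bound.
\end{proof}

The next bound is the $K$-user form of \cite[Lemma~3]{CSA11}.

\begin{lemma}\label{lem:up}
Rates achievable with restricted encoders satisfy $R^-\le C(s_2+\dots+s_K)$.
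\end{lemma}
\begin{proof}
An observer of $(Y_r^n,\m^+)$ can compute $X_r^n$, simulate $Y_1^n$, and recover $\m^-$ as above. Since $\m^+$ determines $X_1^n$,
\[
nR^--o(n)\le h(Y_r^n|\m^+)-h(Z_r^n)\le\sum_{i=1}^n\Bigl[h\Bigl(\sum_{k\ge2}h_kX_{ki}+Z_{ri}\Bigr)-h(Z_{ri})\Bigr].
\]
The inputs are independent, so the $i$th term is at most $C(\sum_{k\ge2}h_k^2\E X_{ki}^2)$. Concavity and the power constraints finish the proof.
\end{proof}

Adding the bounds on $R^+$ and $R^-$ gives the following theorem.

\begin{theorem}\label{thm:upper}
The restricted $K$-user Y-channel with equal powers satisfies
\[
C_r\le\Cr\triangleq C(s_2)+C(D).
\]
\end{theorem}

\section{Lower Bound: Functional Decode and Forward with Superposition}\label{sec:lower}
Two lower bounds are known from serving only users 1 and 2, namely \cite[Corollary~3]{CSA13} and \cite[Theorem~6]{CSA11}:
\begin{align}
C_r&\ge\min\{2C(s_2),\,C(s_1+s_2)\},\label{eq:df}\\
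C_r&\ge\log(\tfrac12+s_2).\label{eq:twoway}
\end{align}
They stay below $2C(s_2)$. To approach $\Cr$, we must use the uplink power of the weaker users, and user 1 must receive more than it sends. We place the whole excess in $m_{21}$. User 2 knows this message, so the excess does not burden its receiver.

\subsection{Preliminaries}
We use the following case of compute-and-forward \cite{Nazer}; see also \cite{Wilson}.

\begin{lemma}[\cite{Nazer}]\label{lem:sum}
Consider $Y=X_a+X_b+Z$ with $Z\sim\mathcal N(0,1)$, and let $0<R<\frac12\log(\frac12+S)$. There are codes of length $n$, rate tending to $R$ and codeword energy at most $nS$ with the following properties. Both message sets are the same vector space over a prime field $\mathbb F_p$, where $p\to\infty$ with $n$. The receiver recovers the sum of two independent uniform messages with vanishing error probability.
\end{lemma}

We add independent uniform offsets, known to all nodes, to the messages before encoding. The error probability is then the same for every pair of messages.

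The following conventions apply to all our schemes. Rates are approached from below. Successive steps take place in successive blocks and are pipelined over many batches of messages, so the delay costs no rate. Random codebooks have slightly less than their nominal power, and a node stops transmitting if its energy runs out, which has vanishing probability. Codebooks, offsets and dithers are fixed at the end by averaging.

\subsection{Encoding at the Users}
Assume $D>1/2$, and put $L=D+\frac12$. For $k=2,\dots,K$, reserve the fraction
\[
t_k=\frac{s_k}{s_2+\dots+s_K}
\]
of each uplink block for users 1 and $k$. Both invert their gains and use Lemma~\ref{lem:sum} with received power $D$. The power constraints hold because $D\le s_1$ and $t_kD\le s_k$. The relay obtains
\[
w_k=m_{1k}+m_{k1},\qquad\text{of rate } r_k=\tfrac{t_k}{2}\log L .
\]
For $k\ge3$ we take $R_{1k}=R_{k1}=r_k$. The messages $m_{12}$ and $m_{21}$ range over subsets of their vector space, with rates $R_{12},R_{21}\le r_2$ chosen below. All other rates are zero.

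\subsection{Processing at the Relay}
For $3\le k\le K$ define
\begin{equation}\label{eq:theta}
y_k=L^{t_k+\dots+t_K},\qquad \theta_k=\sum_{j=k}^K\frac{y_j-y_{j+1}}{s_j},
\end{equation}
with $y_{K+1}=1$ and $\theta_{K+1}=0$. Write $\theta=\theta_3$, and assume $\theta<1$. Set $\alpha_1=0$ and
\[
\alpha_{k-1}=\frac{1-\theta_k}{y_k},\qquad 3\le k\le K+1 .
\]
Then $0<\alpha_2<\dots<\alpha_K=1$. This parametrization comes from multiple-access/broadcast duality \cite{Jindal}.

The relay maps each $w_k$ to a codeword from an independent Gaussian codebook of power $(\alpha_k-\alpha_{k-1})P$. We call this codeword layer $k$. The relay transmits the sum of the layers.

\subsection{Decoding at the Users}
The layers are decoded and removed in the order $K,K-1,\dots$. A user with SNR $s$ can decode layer $k$ at rates up to $C(\alpha_ks)-C(\alpha_{k-1}s)$, which increases with $s$. For $k\ge3$, \eqref{eq:theta} gives
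\[
y_k(1+\alpha_{k-1}s_k)=y_k+(1-\theta_k)s_k=y_{k+1}+(1-\theta_{k+1})s_k=y_{k+1}(1+\alpha_ks_k).
\]
Therefore
\[
C(\alpha_ks_k)-C(\alpha_{k-1}s_k)=\tfrac12\log(y_k/y_{k+1})=r_k .
\]
So every user $j\le k$ decodes layer $k$. Users 1 and $k$ then subtract their own messages from $w_k$.

Users 1 and 2 are left with layer 2, which they decode as in the two-way relay downlink \cite{Oechtering}. User 1 knows $m_{12}$ and searches only $2^{nR_{21}}$ codewords. User 2 knows $m_{21}$ and searches only $2^{nR_{12}}$ codewords. We may thus take
\[
R_{21}=\min\{r_2,C(\alpha_2s_1)\},\qquad R_{12}=\min\{r_2,C(\alpha_2s_2)\}.
\]
Since $\sum_{k\ge3}r_k=\frac12\log y_3$, $\sum_{k\ge2}r_k=\frac12\log L$ and $y_3\alpha_2=1-\theta$, we have proved the following theorem.

\begin{theorem}\label{thm:lower}
If $D>1/2$ and $\theta<1$, the restricted $K$-user Y-channel with equal powers satisfies
\[
C_r\ge\tfrac12\log(Q_1Q_2),\qquad Q_j\triangleq\min\bigl\{D+\tfrac12,\ y_3+(1-\theta)s_j\bigr\}.
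\]
\end{theorem}

\section{Bounding the Gap}\label{sec:gap}
\subsection{The Restricted Y-Channel at High Power}
Suppose that $D>1/2$ and
\begin{equation}\label{eq:epscond}
\max\Bigl\{\theta,\ \frac1{2(1+s_2)}\Bigr\}\le\epsilon\le\frac12 .
\end{equation}
Since $y_3\ge1$ and $s_2\le D\le s_1$, we have $Q_1\ge(1-\epsilon)(1+D)$ and $Q_2\ge(1-\epsilon)(1+s_2)$. Theorem~\ref{thm:lower} then gives
\begin{equation}\label{eq:epsgap}
\Cr-C_r\le-\log(1-\epsilon)\le2\epsilon .
\end{equation}

\begin{theorem}\label{thm:K}
Consider the restricted $K$-user Y-channel with equal powers. If $s_2\ge1$ and
\[
\epsilon_K\triangleq2(K-2)\,s_2^{-1/(K-1)}\ln(Ks_2)\le\tfrac12,
\]
then $\Cr-2\epsilon_K\le C_r\le\Cr$. In particular, for fixed $K$ and fixed gains, as $P\to\infty$,
\[
C_r=\log P+\tfrac12\log\Bigl(h_2^2\min\Bigl\{h_1^2,\sum_{k=2}^Kh_k^2\Bigr\}\Bigr)+o(1).
\]
\end{theorem}
\begin{proof}
For $k\ge3$ we have $y_k-y_{k+1}=y_k(1-L^{-t_k})\le y_kt_k\ln L$ and $s_k\ge t_kD\ge t_kL/2$. Also $y_k\le L^{1-t_2}$ and $t_2\ge1/(K-1)$. Hence
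\[
\theta\le2(K-2)L^{-1/(K-1)}\ln L\le\epsilon_K,
\]
where the last step uses $s_2\le L\le Ks_2$. Moreover $\epsilon_K\ge2/\sqrt{s_2}$, so \eqref{eq:epscond} holds with $\epsilon=\epsilon_K$. Now apply \eqref{eq:epsgap} and Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
Serving only users 1 and 2 yields $2C(s_2)-o(1)$. For fixed gains, this is asymptotically optimal among restricted codes if and only if $h_1^2=h_2^2$. Its limiting loss can be as large as $\frac12\log(K-1)$.
\end{remark}

\subsection{The Restricted Three-User Channel at Every Power}
From now on $K=3$. Suppose $D>1/2$, and let $u=\sqrt L$. The function $(L^t-1)/t$ increases with $t$, while $t_3\le1/2$ and $s_3\ge t_3D$. Therefore
\[
\theta D\le\frac{L^{t_3}-1}{t_3}\le2(u-1).
\]
Together with $D=u^2-\frac12$, this gives
\begin{equation}\label{eq:three}
\theta<\frac35,\qquad \theta\le\frac2{\sqrt D},\qquad (2\theta-1)D\le\frac12-(u-2)^2\le\frac12 .
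\end{equation}
The first inequality holds because $6u^2-20u+17$ has no real root, and the second because $u-1\le\sqrt D$. Thus Theorem~\ref{thm:lower} applies whenever $D>1/2$. Since $y_3=1+\theta s_3$, its terms are
\begin{equation}\label{eq:Q}
Q_j=\min\bigl\{D+\tfrac12,\ 1+(1-\theta)s_j+\theta s_3\bigr\}.
\end{equation}

\begin{theorem}\label{thm:restricted}
The restricted three-user Y-channel with equal powers satisfies, for all gains and all $P$,
\[
\max\Bigl\{\Cr-\min\Bigl\{\frac12,\frac4{\sqrt{s_2}}\Bigr\},\ \frac23\Cr\Bigr\}\le C_r\le\Cr .
\]
\end{theorem}
\begin{proof}
Write $s=s_2$, so that $s\le D\le2s$. We first prove the gap $1/2$ in three cases.

\emph{Case $s\le7/4$.} Here $(s-1)(D-1)\le2$, which is equivalent to $(1+s)(1+D)\le2(1+s+D)$. Thus $\Cr\le C(s+D)+\frac12$. Also $\Cr\le2C(s)+\frac12$. Since $D\le s_1$, the bound \eqref{eq:df} suffices.

\emph{Case $s>7/4$ and $D\le2s-1$.} Here $(1+s)(1+D)\le2s(1+s)\le2(\frac12+s)^2$, so \eqref{eq:twoway} suffices.

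\emph{Case $s>7/4$ and $D>2s-1$.} From $D\le s+s_3$ we get $s-s_3<1$ and $D-s_3\le s<(1+D)/2$. By \eqref{eq:three} and \eqref{eq:Q},
\[
Q_2\ge s+\tfrac25\ge\tfrac{43}{55}(1+s),\qquad
Q_1\ge1+D-\max\{\tfrac12,\theta(D-s_3)\}\ge\tfrac7{10}(1+D).
\]
The product of the two constants exceeds $1/2$, so Theorem~\ref{thm:lower} suffices.

For $s\le64$ the gap $4/\sqrt s$ follows from the gap $1/2$. For $s>64$ it follows from \eqref{eq:epsgap} with $\epsilon=2/\sqrt s$, by \eqref{eq:three}.

It remains to bound the ratio. If $s\ge3/2$, then $C_r\ge1$ by \eqref{eq:twoway}, and so $\Cr\le C_r+\frac12\le\frac32C_r$. Otherwise $w=s+D<9/2$, and
\[
(1+s)^2(1+D)^2\le(1+w/2)^4\le(1+w)^3 ,
\]
because the last two expressions differ by $w+\frac32w^2+\frac1{16}w^3(8-w)\ge0$. Hence $\Cr\le\frac32C(s+D)$. Also $\Cr\le3C(s)$, and \eqref{eq:df} completes the proof.
\end{proof}

\subsection{The General Three-User Channel}
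\begin{theorem}\label{thm:general}
The three-user Y-channel with equal powers satisfies, for all gains and all $P$,
\[
\max\bigl\{\overline C-1,\ \overline C/2\bigr\}\le C_r\le C_g\le\overline C,
\qquad \overline C\triangleq\min\{\Cg,\overline C_{cs}\}.
\]
\end{theorem}
\begin{proof}
The arguments of both terms in \eqref{eq:genie} are at most $2D$. Hence
\begin{equation}\label{eq:Cgsimple}
\Cg\le\sum_{j=1}^2C\bigl(\min\{s_j+s_3,2D\}\bigr).
\end{equation}
If $D\le1/2$, this is at most 1, and the additive claim is immediate.

Let $D>1/2$. Fix $j\in\{1,2\}$, and put $x=\min\{s_j,2D-s_3\}$. Then $0\le x-s_3\le2D$, so \eqref{eq:three} gives $(2\theta-1)(x-s_3)\le1$. It follows that
\[
2\bigl(1+(1-\theta)s_j+\theta s_3\bigr)\ge2+x+s_3-(2\theta-1)(x-s_3)\ge1+x+s_3 .
\]
Also $2(D+\frac12)\ge1+x+s_3$. Thus $2Q_j\ge1+\min\{s_j+s_3,2D\}$. Theorem~\ref{thm:lower} and \eqref{eq:Cgsimple} now give $C_r\ge\Cg-1$.

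The ratio needs only the known bounds. We have $\Cg\le2C(s_1+s_2)$ and $\overline C_{cs}\le4C(s_2)$, so $\overline C$ is at most twice the right side of \eqref{eq:df}.
\end{proof}

\subsection{The Symmetric Y-Channel}
Let $s_1=s_2=s_3=s$. The next lemma uses two uplink schemes that cross at $s=1$, as in the multicast result of \cite{Ong}.

\begin{lemma}\label{lem:slack}
For every $s>0$ there is a number $\rho(s)>C(s)$ with the following property. For any $R<\rho(s)$, restricted encoders can deliver to the relay the three sums $m_{jk}+m_{kj}$, where the messages lie in abelian groups of rate $R/3$. For $s>1$ one can take $\rho(s)=\frac12\log(\frac12+\frac32s)$.
\end{lemma}
\begin{proof}
Give each pair a third of the time, and use Lemma~\ref{lem:sum} with power $3s/2$, as in \cite{CSA11}. This works for $R<\frac12\log(\frac12+\frac32s)$, a threshold that exceeds $C(s)$ when $s>1$.

Alternatively, the relay can decode all six messages. The multiple-access constraints are $2\ell R/3<C(\ell s)$ for $\ell=1,2,3$. By concavity they reduce to $R<\frac12C(3s)$. This threshold exceeds $C(s)$ when $s<1$.

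For $s=1$, use the first scheme with average power $3/2$ for half of the time, and the second with power $1/2$ for the other half. The threshold is $\frac14\log\frac{11}4+\frac18\log\frac52=\frac18\log\frac{605}{32}>\frac12=C(1)$.
\end{proof}

\begin{theorem}\label{thm:sym}
The restricted three-user Y-channel with equal gains and equal powers has $C_r=2C(s)$ for every $s>0$.
\end{theorem}
\begin{proof}
For $R<C(s)$, the relay obtains the three sums by Lemma~\ref{lem:slack} and multicasts them at total rate $R$. The sum-rate is $2R$. Theorem~\ref{thm:upper} is the converse.
\end{proof}

In this channel $\overline C-C_r\to1$ as $s\to\infty$. So no restricted scheme can improve the constant 1 in Theorem~\ref{thm:general} against the bound $\overline C$.

\section{Lower Bounds for the General Y-Channel: The Gain from Adaptation}\label{sec:adapt}
Theorem~\ref{thm:general} shows that adaptation is worth at most one bit for three users. We now show that it does increase the sum-capacity. In the first scheme the users spend the spare uplink rate of Lemma~\ref{lem:slack} on feedback, and the relay uses it to cancel part of their noise.

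\begin{theorem}\label{thm:adapt1}
The three-user Y-channel with equal gains and equal powers has $C_g>C_r$ for every $s>0$. Moreover,
\[
\liminf_{s\to\infty}\,(C_g-C_r)>0.007 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

In the second scheme the relay spends a little downlink rate to make the inputs of users 2 and 3 correlated. The resulting coherent gain exceeds the rate spent.

\begin{theorem}\label{thm:adapt2}
Consider the three-user Y-channel with equal powers, $s_2=s_3=s$ and $s_1\ge s^3$. As $s\to\infty$,
\[
C_g-C_r\ge\tfrac12\log\tfrac{32}{27}-o(1),\qquad\text{where }\tfrac12\log\tfrac{32}{27}>0.12 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\section{Summary}\label{sec:summary}
For equal powers and restricted encoders, we found the high-power sum-capacity of the Y-channel for all gains and any fixed number of users. For three users our formula is accurate to half a bit at every power, and it is exact for equal gains. For three users with general encoders we reduced the gap to one bit, and we proved that adaptation can strictly increase the sum-capacity. The exact high-power sum-capacity with general encoders remains open, and we have not treated unequal powers.

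\appendices
\section{Proof of Theorem \ref{thm:adapt1}}\label{app:one}
Linear noise cancellation is known to enlarge Gaussian broadcast regions, with perfect feedback \cite{OL} and with noisy feedback \cite{Ravi}. We adapt this idea to messages wanted by two users each, with a feedback rate that stays bounded as the power grows. Normalize so that $h_k=1$ and $P=s$.

\emph{An inner code of length two.} Let $\{j,k,l\}=\{1,2,3\}$, and call $j$ the center. The relay has a real symbol $A$ for users $j,k$ and a real symbol $B$ for users $j,l$. It first sends $X'=(A+B)/\sqrt2$. Each user $v\in\{k,l\}$ receives $Y_v'=X'+Z_v'$ and returns the bit
\[
b_v=\sgn\sin(Y_v'+\phi_v).
\]
Here $\phi_v$ is a fresh dither, uniform on $[0,2\pi)$ and known to all nodes. For a constant $c$ with $0<c<\sqrt{2s}$, the relay forms $V_v=b_v\cos(X'+\phi_v)$ and sends
\[
X''=(A-B)/\sqrt2-c(V_k-V_l).
\]

The two phases $\psi_v=X'+\phi_v \bmod 2\pi$ are uniform and independent of each other, of $(A,B)$ and of the noises. Since $V_v=\sgn(\sin(\psi_v+Z_v'))\cos\psi_v$, the two pairs $(Z_v',V_v)$ are independent of each other and of $(A,B)$. Averaging over $\psi_v$ gives $\E[V_v|Z_v']=\frac2\pi\sin Z_v'$. Thus
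\[
\E V_v=0,\qquad \E V_v^2=\tfrac12,\qquad \E[Z_v'V_v]=\gamma\triangleq\frac{2}{\pi\sqrt e}.
\]
From its two outputs $Y',Y''$, a user that wants $A$ forms $(Y'+Y'')/\sqrt2$, and a user that wants $B$ forms $(Y'-Y'')/\sqrt2$. The result is the wanted symbol plus independent noise. The noise variance is
\[
N_1=1-\gamma c+c^2/2\ \text{ at users $k,l$},\qquad N_2=1+c^2/2\ \text{ at the center}.
\]
If $A$ and $B$ are independent $\mathcal N(0,s-c^2/2)$, the average power of $X'$ and $X''$ is $s$. Define
\[
G(c)=\frac12C\Bigl(\frac{s-c^2/2}{N_1}\Bigr)+\frac12C\Bigl(\frac{s-c^2/2}{N_2}\Bigr).
\]

\emph{The outer code.} Use the inner code on a fraction $\tau$ of the downlink, with each user as center equally often. Use the remaining time for ordinary transmission at power $s$. Each of the three sums $m_{jk}+m_{kj}$ is encoded by an independent Gaussian codebook into $(1-\tau)n/3$ ordinary symbols and $\tau n/3$ inner symbols. Each of its two receivers sees noise variance $N_1$ on half of the inner symbols and $N_2$ on the other half.

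These additive noises are independent from symbol to symbol. For a Gaussian input and a given noise variance, Gaussian noise minimizes the mutual information. So each sum can have rate $R/3$, where
\[
R=(1-\tau)C(s)+\tau G(c).
\]

Each user produces $\tau n/3$ feedback bits. Assign a different pair to each user. That user's bits can then be sent by Lemma~\ref{lem:slack}, with its partner sending the zero message. Time sharing carries both data and feedback in the uplink if
\begin{equation}\label{eq:budget}
R+\tau<\rho(s).
\end{equation}
For batch $b$, the sums reach the relay in block $b$. The ordinary symbols and the symbols $X'$ are sent in block $b+1$, the feedback bits in block $b+2$, and the symbols $X''$ in block $b+3$. Until the first uplink error, the system agrees with one in which the relay is handed the correct sums and bits. Uplink errors have vanishing probability. Hence \eqref{eq:budget} implies $C_g\ge2R$.

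\emph{Choice of parameters.} We have $G(0)=C(s)$ and
\[
G'(0)=\frac{\gamma s}{4(1+s)\ln2}>0.
\]
Choose $c$ with $G(c)>C(s)$. Since $\rho(s)>C(s)$, a small enough $\tau>0$ satisfies \eqref{eq:budget}. Thus $C_g>2C(s)=C_r$.

For large $s$, take $c=1/5$ and $\tau=1/4$. Then $0.9616<N_1N_2<0.9617$, so
\[
G(c)-C(s)\to-\tfrac14\log(N_1N_2)\in(0.014,0.015).
\]
Condition \eqref{eq:budget} holds eventually, because $\rho(s)-C(s)\to\frac12\log\frac32>0.29$. The gain $2\tau(G(c)-C(s))$ has a limit above $0.007$. \qed

\section{Proof of Theorem \ref{thm:adapt2}}\label{app:two}
A helper that knows the messages of two senders can select correlated codewords for them at a low rate \cite{Noorzad}. Our relay does not know the messages, so it selects using only the differences of the codewords. All uplink amplitudes below are received amplitudes.

\emph{Reduction to a multiple-access problem.} Users 2 and 3 will each use energy at most $ns$ per block. For $s>1$, their signals plus the noise then have norm at most $3\sqrt{ns}$ with probability tending to one. User 1 takes its codewords from a maximal set of points in the ball of radius $\sqrt{ns_1}$ with mutual distances above $6\sqrt{ns}$. By a volume comparison, this set has rate at least $\frac12\log(s_1/(36s))$, which exceeds $C(s)$ for large $s$. So the relay can decode and remove a message $m_{12}$ of any rate up to $C(s)$.

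In the downlink, use superposition coding with the power fraction $s^{-3/2}$ for user 1. This gives user 1 a private rate of at least $\frac34\log s$, which carries $(m_{21},m_{31})$. It gives all users a common rate $C(s)-C(s^{-1/2})=\frac12\log s-o(1)$, which carries $m_{12}$ and feedback.

Fix $\delta>0$. We will show that users 2 and 3 can deliver the total rate $\frac12\log(8s/3)-2\delta-o(1)$ to the relay, using common feedback of rate at most $\frac12\log\frac98+\delta$. This gives
\[
C_g\ge\tfrac12\log\frac{64s^2}{27}-3\delta-o(1).
\]
Since $C_r\le\frac12\log(2s^2)+o(1)$ by Theorem~\ref{thm:upper}, the theorem follows.

\emph{Good pairs.} Let $\mathcal A$ be the set of points of $\mathbb Z^N$ of norm at most $\sigma\sqrt N$. Let $A,B$ be independent and uniform on $\mathcal A$, and put $\Delta=A-B$. Call the pair \emph{good} if $\|\Delta\|^2\le\frac43N\sigma^2$, and \emph{bad} otherwise. Let $\beta$ be the probability of a good pair.

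Two points of the ball form a good pair whenever the cosine of their angle is at least $1/3$. Indeed, the convex function $x^2+y^2-\frac23xy$ is at most $4/3$ on $[0,1]^2$. For independent uniform directions, this event has probability $(8/9)^{N/2}2^{-o(N)}$. Letting first $\sigma\to\infty$ and then $N\to\infty$, we get
\[
\tfrac1N\log\beta\ge\tfrac12\log\tfrac89-o(1),\qquad
\tfrac1N\log|\mathcal A|=\tfrac12\log(2\pi e\sigma^2)+o(1).
\]
An integer vector with mean squared norm at most $Nv$ has entropy at most $\frac N2\log(2\pi e(v+\frac1{12}))$. Apply this to $\Delta$, given that the pair is good. We can then fix $N$ and $\sigma$ so that
\begin{align}
\tfrac1N\log(e/\beta)&\le\tfrac12\log\tfrac98+\delta,\label{eq:beta}\\
H(A|\Delta,\text{good})&=\log(\beta|\mathcal A|^2)-H(\Delta|\text{good})
\ge\tfrac N2\log\bigl(2\pi e\cdot\tfrac23(\sigma+1)^2\bigr)-N\delta.\label{eq:HA}
\end{align}
Next, let $\Lambda$ be the entropy of $Z/\eta$ rounded to the nearest integer, where $Z\sim\mathcal N(0,1)$. Fix $\eta>0$ so small that $\Lambda\le\frac12\log(2\pi e/\eta^2)+\delta$. None of these choices depends on $s$. Finally, put
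\[
q=\Bigl\lfloor\frac{2\sqrt s}{\eta(\sigma+1)}\Bigr\rfloor,\qquad a=\frac{q\eta}2 .
\]

\emph{The scheme.} Users 2 and 3 represent data as $M$ independent copies of $A$ and $B$, respectively, where $M\to\infty$. With probability tending to one, $\beta M+o(M)$ of the pairs are good. Spare slots and dummy data absorb this fluctuation, and we omit $o(M)$ terms. Each batch passes through four steps.
\begin{enumerate}
\item The users apply the same random linear map over $\mathbb F_p$ to their sequences of $A$'s and of $-B$'s, as in \cite{KM}. They send the results by Lemma~\ref{lem:sum} at rate $\rho_0=\frac12\log(\frac12+s)$. The relay gets the image of the sequence of $\Delta$'s. For large $p$, distinct such sequences remain distinct modulo $p$. So $MH(\Delta)$ bits identify the true one among the typical sequences.
\item The relay announces which pairs are good. The binary entropy of $\beta$ is at most $\beta\log(e/\beta)$, so this takes at most $M\beta\log(e/\beta)$ feedback bits.
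\item For each good pair, user 2 takes fresh data $F$, uniform on $\{0,\dots,q-1\}^N$. In $N$ channel uses, user 2 sends $aA+\eta F-a\mathbf 1$ and user 3 sends $aB$. Both norms are at most $a(\sigma+1)\sqrt N\le\sqrt{Ns}$. The relay receives
\[
\eta(qA+F)-a(\Delta+\mathbf 1)+Z_r^N .
\]
It knows $\Delta$, so rounding gives it $qA+F$ up to an integer error of entropy $N\Lambda$. The vector $qA+F$ determines $(A,F)$.
\item User 2 sends a random bin index of all its $A$'s and $F$'s, at rate $\rho_0$. The relay lists the sequences that are typical with $\Delta$ on the bad pairs and have typical rounding errors on the good pairs. An index of $M[(1-\beta)H(A|\Delta,\text{bad})+\beta N\Lambda]$ bits singles out the true sequence. The relay then knows every $A$, every $F$, and every $B=A-\Delta$.
\end{enumerate}

\emph{The rates.} Per pair, steps 1 and 4 together send
\[
\kappa=H(\Delta)+(1-\beta)H(A|\Delta,\text{bad})+\beta N\Lambda
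\]
bits, a number independent of $s$. By the chain rule, the data delivered per pair amount to $2\log|\mathcal A|+\beta N\log q=\kappa+\beta NJ$ bits, where
\[
J=\tfrac1NH(A|\Delta,\text{good})+\log q-\Lambda\ge\tfrac12\log\frac{8s}3-2\delta-o(1).
\]
The inequality uses \eqref{eq:HA} and $q\eta(\sigma+1)/\sqrt s\to2$. The number of channel uses per pair is $\kappa/\rho_0+\beta N$. Hence the uplink rate is
\[
\frac{\kappa+\beta NJ}{\kappa/\rho_0+\beta N}=J-\frac{\kappa\,(J-\rho_0)}{\kappa+\beta N\rho_0}=J-o(1),
\]
because $J-\rho_0$ is bounded and $\rho_0\to\infty$. The feedback rate is at most $\frac1N\log(e/\beta)$, which \eqref{eq:beta} bounds as required. \qed

\end{document}
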